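# Testing Convexity with a Single Batch of Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning algorithms assume that a class occupies a convex region of feature space. We ask how many labels are needed to check this assumption when all queries must be chosen before any label is seen. For subsets of $[0,1]^d$ with $d$ fixed, the best known tests of this kind simply label random points. They use $O(\varepsilon^{-4/3})$ labels in the plane and $O(\varepsilon^{-(d+1)/2})$ in general, against a lower bound of $\Omega(1/\varepsilon)$. We show that the non-adaptive query complexity with one-sided error is $\Theta(\varepsilon^{-(d+2)/4})$ for every $d\ge3$. In dimensions three and four, this rate is also optimal with two-sided error. In the plane, the complexity is $\varepsilon^{-1}\log^2(1/\varepsilon)$ up to a factor $\log\log(1/\varepsilon)$, for both kinds of error. Our tester uses random arithmetic progressions to inspect about $n^2$ collinear triples with $O(n)$ labels.

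## 1 INTRODUCTION

If a class is convex, every point in the convex hull of its known examples can be labeled for free. If it is not, the same rule makes errors that go unnoticed. It is therefore useful to check convexity first, with far fewer labels than learning would take. Labels often come from an experiment or an annotation campaign that must be planned in full beforehand. This leads to the following question: *how many points must be labeled, in a single batch, to expose a class that is far from convex?*

This is the problem of non-adaptive convexity testing. To our knowledge, its complexity was unknown in every dimension $d\ge2$. In the plane, Berman et al. (2016a,b) showed that one-sided testers need $\Theta(\varepsilon^{-4/3})$ random examples but only $O(1/\varepsilon)$ adaptive queries. Their results leave open whether the gain comes from choosing the points or from adapting to the labels. We make three contributions.

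**a. Algorithm** We introduce the Progression Tester (`PT`), which is non-adaptive and never rejects a convex set. It makes $O(\varepsilon^{-(d+2)/4})$ queries for $d\ge3$ and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries for $d=2$.

**b. Optimality** For every $d\ge3$, `PT` is optimal up to a constant among one-sided non-adaptive testers. For $d\in\{3,4\}$, it is optimal among all non-adaptive testers.

**c. The Price of One Batch in the Plane** For $d=2$, every non-adaptive tester needs $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ queries. Choosing the points thus gives the whole polynomial gain over random examples, while reaching $O(1/\varepsilon)$ requires adaptivity.

## 2 RELATED WORK

Testing a concept class before learning it was proposed by Goldreich et al. (1998), and Balcan et al. (2012) studied its label cost. We review the work on convexity and then the sources of our tools.

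**Testing from random examples.** Raskhodnikova (2003) studied convexity testing for images. The closest works to ours are the planar results of Berman et al. (2016a,b) quoted above. In dimension $d$, Chen et al. (2017) gave a one-sided tester with $(d/\varepsilon)^{O(d)}$ Gaussian samples, and Harms and Yoshida (2022) obtained $O((6d/\varepsilon)^d)$ for product distributions. Under the uniform distribution, the hull of $n$ samples from a convex set misses volume $O(n^{-2/(d+1)})$ (see Brunel, 2018), so testing by learning costs $O(\varepsilon^{-(d+1)/2})$. We use the same rejection rule as earlier one-sided testers. The difference lies in where the queries are placed.

**Testing with queries.** Rademacher and Vempala (2004) and Blais and Bommireddi (2020) showed that natural spot checks deteriorate exponentially with the dimension. Chen et al. (2025) proved lower bounds that grow with the dimension in Gaussian space. Black et al. (2024) nearly determined the one-sided non-adaptive complexity on $\{0,\pm1\}^d$, and asked whether queries also beat samples for continuous sets in Gaussian space. These works let $d$ grow, whereas we fix $d$ and seek the dependence on $\varepsilon$. Our one-sided lower bound adapts the hidden direction of concavity that Belovs et al. (2020) used for functions on grids. Our planar bound uses the fact that few points determine few distance scales, familiar from monotonicity testing (Ergün et al., 2000).

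**Convex geometry.** We use Macbeath regions (Macbeath, 1952), their comparison with caps (Ewald et al., 1970), and the volume of the wet part (Bárány and Larman, 1988). We approximate a set by a maximizer of Hartigan's (1987) excess mass. Points outside the maximizer are measured by the volume they add to the hull, as in Werner (1994). A relative of our Proposition A.1 is the theorem of van Hintum et al. (2022), which bounds $|\mathrm{conv}(A)\setminus A|$ linearly in $|\frac12(A+A)\setminus A|$ when the latter is small. We need in addition that the violating segments be numerous and well spread.

**Structured sampling.** Our query sets are pairwise independent in the manner of Chor and Goldreich (1989), and their second moment splits as in Rogers (1955). We control the dependent terms by the two-slice argument from the Kakeya problem (see Bourgain, 1999).

## 3 MODEL AND OBJECTIVES

### 3.1 Non-Adaptive Testing Problem

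Let $d\ge2$ and let $A\subseteq[0,1]^d$ be an unknown measurable set. Points of $A$ are positive, and all other points of $\mathbb R^d$ are negative. The set $A$ is *$\varepsilon$-far* if $A\triangle K$ has volume at least $\varepsilon$ for every convex $K$, including $K=\emptyset$. A tester proceeds in three steps.

**a. Design** It chooses, possibly at random, a set $S$ of at most $N$ points.

**b. Labels** It receives the labels of all points of $S$.

**c. Decision** It accepts or rejects. Convex sets must be accepted, and $\varepsilon$-far sets rejected, with probability at least $2/3$.

The tester is *one-sided* if it accepts each convex set with probability one. We write $N_1(\varepsilon)$ for the least possible $N$ among one-sided testers, and $N_2(\varepsilon)\le N_1(\varepsilon)$ for the least among all testers. A *certificate* is a negative query lying in the convex hull of the positive queries.

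### 3.2 Notation

We write $|B|$ for volume, $\#S$ for cardinality and $[M]=\{1,\dots,M\}$. Constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $d$, and $\varepsilon$ is smaller than such a constant. A *cap* of a convex body $K$ is its intersection with a closed halfspace. For $p\in K$, let
$$E_p=(K-p)\cap(p-K),\qquad r(p)=\max_{w\in E_p}\|w\|_\infty .$$
The set $p+E_p$ is the *Macbeath region* of $p$, the largest subset of $K$ that is symmetric about $p$.

## 4 ALGORITHM AND QUERY GUARANTEES

### 4.1 Progression Tester (`PT`)

The tester is assembled from *blocks*. Let $\delta=\delta(d)\le1/4$ be the constant of Proposition A.1, and put $\Sigma=[\delta,2/\delta]$ and $k=4d+3$. Identify the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $[-\frac12,\frac12)^d$.

To draw a block of size $n=M^k$, take $\sigma$ uniform in $\Sigma$ and $u_0,v_0,w_1,\dots,w_k$ uniform in $\mathbb T$, all independent. For $\alpha\in[M]^k$, put $u_\alpha=u_0+\sum_i\alpha_iw_i$ and $v_\alpha=v_0+\sum_i\alpha_iw_i$. The block consists of the points
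$$x_\alpha=\frac{u_\alpha}{\sigma},\qquad z_\beta=\frac{v_\beta}{1+\sigma},\qquad y_{\alpha\beta}=v_\beta-u_\alpha\qquad(\alpha,\beta\in[M]^k).$$
Sums and differences are taken in $\mathbb T$, and divisions in $\mathbb R^d$.

Since $y_{\alpha\beta}$ depends only on $\beta-\alpha$, a block has at most $(2+2^k)n$ points. Whenever $v_\beta-u_\alpha$ does not wrap around,
$$y_{\alpha\beta}=z_\beta+\sigma(z_\beta-x_\alpha),$$
so $z_\beta$ lies between $x_\alpha$ and $y_{\alpha\beta}$. We *place* a block on a cube with center $c$ and side $\ell$ by applying the map $x\mapsto c+48\delta^{-2}\ell x$. Below, $C_\star$ is a large constant depending on $d$.

> **Algorithm 1** Progression Tester (`PT`)
>
> 1. Let $S$ consist of $\lceil C_\star/\varepsilon\rceil$ uniform points of $[0,1]^d$.
> 2. For all $\ell,m\in\{1,\frac12,\frac14,\dots\}$ with $m\sqrt\ell\ge\varepsilon/C_\star$, repeat independently $\lceil C_\star m/\varepsilon\rceil$ times:
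>    - draw a uniform dyadic cube of side $\ell$ in $[0,1]^d$;
>    - place on it a block with $M=\lceil m^{-(d+2)/(4k)}\rceil$, and add the block to $S$.
> 3. Query $S$. Reject if and only if there is a certificate.

**Computational Complexity** The last step solves one linear program per negative query, so the running time is polynomial in the number of queries.

**Analysis of `PT` in Arbitrary Dimension**

**Theorem 4.1.** *`PT` is a one-sided non-adaptive tester. It makes*

*(a) $O(\varepsilon^{-(d+2)/4})$ queries if $d\ge3$;*

*(b) $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries if $d=2$.*

The proof, in Appendix A, has three steps.

(i) Unless uniform points already find a certificate, an $\varepsilon$-far set has a well spread family of violating segments of total weight $\Omega(\varepsilon)$. Each lies in a dilated Macbeath region of one fixed convex body.

(ii) Macbeath regions of unit length and volume at most $t$ have their centers in a set of volume $O(t^{2/d})$. Most violating segments of that length therefore lie in regions of volume $\Omega(\varepsilon^{d/2})$, and a random triple finds one with probability $\Omega(\varepsilon^{1+d/2})$.

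(iii) A block of size $n$ does as well as $n^2$ random triples, which gives the exponent $(d+2)/4$. For $d\ge3$, the cost of shorter scales decays geometrically.

### 4.2 Optimality of `PT`

The lower bounds are proved in Appendix B. The first one matches Theorem 4.1(a).

**Theorem 4.2 (One-sided error).** *For every $d\ge3$, $N_1(\varepsilon)\gtrsim\varepsilon^{-(d+2)/4}$. Hence $N_1(\varepsilon)=\Theta(\varepsilon^{-(d+2)/4})$.*

The hard set is a parabolic cylinder bent slightly the wrong way along a hidden axis. Any certificate yields two queries that are close to its boundary and almost aligned with that axis.

**Theorem 4.3 (Two-sided error).**

*(a) For $d\ge3$, $N_2(\varepsilon)\gtrsim\varepsilon^{-\min\{d+2,\,6\}/4}$. Hence $N_2(\varepsilon)$ is $\Theta(\varepsilon^{-5/4})$ for $d=3$ and $\Theta(\varepsilon^{-3/2})$ for $d=4$.*

*(b) For $d=2$,*
$$N_2(\varepsilon)\gtrsim\frac{\log^2(1/\varepsilon)}{\varepsilon\log\log(1/\varepsilon)}.$$

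Here we cut many small caps off a convex set. In the convex instances, each cut follows one of two crossing hyperplanes. In the non-convex instances, it follows their upper or lower envelope. A tester can see the difference only by querying between the hyperplanes on both sides of the crossing.

## 5 CONCLUSION

We determined the number of non-adaptive queries needed to certify non-convexity in every dimension $d\ge3$, and showed that two-sided error does not help for $d\in\{3,4\}$. Two gaps remain: a factor $\log\log(1/\varepsilon)$ in the plane, and the two-sided exponent for $d\ge5$, which we only place between $3/2$ and $(d+2)/4$. Our constants grow rapidly with $d$, and we have not tried to optimize them.

## A PROOFS OF SECTION 4.1

### A.1 Proof of Theorem 4.1

Call $(x,z)$ a *violating pair* if $x\in A$, $z\notin A$, and the set $\{\sigma\in\Sigma: z+\sigma(z-x)\in A\}$ has measure at least $\delta/2$. This notion is invariant under affine changes of coordinates. We use three results, proved in the next subsections.

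**Proposition A.1.** *There is $\delta=\delta(d)\in(0,1/4]$ such that every $\varepsilon$-far set $A$ satisfies one of the following.*

*(i) A sample of $O(1/\varepsilon)$ uniform points contains a certificate with probability at least $2/3$.*

*(ii) There are a convex body $K\subseteq[0,1]^d$, a function $g(x,z)\ge0$ that is positive only at violating pairs, and an anchor $p=p(x,z)\in\operatorname{int}K$ for each pair with $g>0$, such that:*

- *$\iint g\gtrsim\varepsilon$;*
- *under the measure $g\,dx\,dz$, each of $x$, $z$ and $p$ has density at most $1$;*
- *wherever $g>0$, we have $g(x,z)\le1/|E_p|$ and $x,z\in p+(2/\delta)E_p$.*

**Lemma A.2.** *Let $K$ be a convex body and $Q$ an axis-parallel cube of side $\ell$. For every $t>0$,*
$$\big|\{p\in Q\cap\operatorname{int}K:\ \ell/2<r(p)\le\ell,\ |E_p|\le t\ell^d\}\big|\lesssim t^{2/d}\ell^d .$$

**Lemma A.3.** *Let $g$ be a probability density on pairs $(x,z)\in[-\delta/16,\delta/16]^{2d}$ that is positive only at violating pairs. Suppose that $g\lesssim n^2$ and that both marginal densities are $O(n)$. Then a block of size $n$ contains a certificate with probability $\Omega(1)$.*

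*Proof of Theorem 4.1.* A convex set has no certificate, so it is always accepted. The blocks with parameters $(\ell,m)$ cost $O(\varepsilon^{-1}m^{-(d-2)/4})$ queries in total. For $d=2$, there are $O(\log^2(1/\varepsilon))$ parameter pairs. For $d\ge3$, summing first over $m$ gives a total of order at most
$$\varepsilon^{-1}\sum_\ell(\sqrt\ell/\varepsilon)^{(d-2)/4}\lesssim\varepsilon^{-(d+2)/4}.$$

Now let $A$ be $\varepsilon$-far. In the rest of the proof, implied constants do not depend on $C_\star$. In case (i) of Proposition A.1, line 1 of the algorithm suffices, so assume case (ii).

Assign each pair to the dyadic cube $Q\ni p$ whose side $\ell$ satisfies $\ell/2<r(p)\le\ell$. Write the $g$-mass assigned to $Q$ as $m_Q|Q|$. Since $p$ has density at most $1$, we have $m_Q\le1$.

An anchor with $r(p)\le\ell$ is within sup-distance $\ell$ of $\partial K$. The cubes of side $\ell$ that receive mass therefore have total volume $O(\ell)$. Those with $m_Q\sqrt\ell<\varepsilon/C_\star$ carry, over all scales, mass
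$$\lesssim\sum_\ell\sqrt\ell\,\varepsilon/C_\star\lesssim\varepsilon/C_\star.$$
Call the other cubes *useful*. For large $C_\star$, they carry mass $\Omega(\varepsilon)$.

Fix a useful cube $Q$, and let $m$ be the power of two with $m/2<m_Q\le m$. The pair $(\ell,m)$ occurs in the algorithm. By Lemma A.2, for a small constant $c>0$, the pairs assigned to $Q$ with $|E_p|\le cm^{d/2}\ell^d$ have mass at most $m\ell^d/4$. Discard them. Rescale the rest by the inverse of the placement map, and normalize to a probability density.

Before rescaling, $x$ and $z$ lie within sup-distance $3\ell/\delta$ of the center of $Q$. The new density is thus supported in $[-\delta/16,\delta/16]^{2d}$. It is at most a constant times
$$\frac{\ell^{2d}}{m^{d/2}\ell^d\cdot m\ell^d}=m^{-(d+2)/2}\le n^2,$$
and its marginals are $O(1/m)=O(n)$. By Lemma A.3, a block with parameters $(\ell,m)$ placed on $Q$ succeeds with probability $\Omega(1)$.

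Each such block lands on $Q$ with probability $|Q|$. The success probabilities of all blocks therefore sum to at least a constant times
$$\sum_{Q\text{ useful}}\frac{C_\star m_Q}{\varepsilon}|Q|\gtrsim C_\star .$$
The blocks are independent, so for large $C_\star$ one of them succeeds with probability at least $2/3$. ∎

### A.2 Proof of Proposition A.1

**The convex core.** Note that $|A|\ge\varepsilon$. Put $\kappa=(12d)^{-d}/8$, and let $K$ maximize
$$\Phi(K)=\kappa|K|-|K\setminus A|$$
over compact convex subsets of $[0,1]^d$. A maximizer exists by Blaschke's selection theorem. The maximum is positive by Lebesgue's density theorem, so $K$ has interior points.

Removing a cap $D$ from $K$ cannot increase $\Phi$, so
$$|D\setminus A|\le\kappa|D|.\tag{1}$$
Let $V_x=\mathrm{conv}(K\cup\{x\})\setminus K$ for $x\in[0,1]^d$. Adding $V_x$ cannot increase $\Phi$ either, so
$$|V_x\setminus A|\ge\kappa|V_x|.\tag{2}$$
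Finally, $\Phi(P)\le\kappa|K|$ for every compact convex $P\subseteq[0,1]^d$, so
$$|P|\ge2|K|\ \Longrightarrow\ |P\setminus A|\ge\kappa|P|/2.\tag{3}$$

**When uniform points suffice.** Let $B\subseteq[0,1]^d$ have volume $\Omega(\varepsilon)$. With probability at least $0.9$, the points of a uniform sample of size $O(1/\varepsilon)$ that fall in $B$ have a hull $P$ with $|P|\ge|B|/(2d^d)$. Indeed, ellipsoids have finite VC dimension. After a large constant number of points have fallen in $B$, with high probability every ellipsoid containing them covers half of $B$. By John's theorem, one such ellipsoid has volume at most $d^d|P|$.

Suppose that $|K|\le|A|/(4d^d)$, and take $B=A$. Then (3) gives $|P\setminus A|\gtrsim\varepsilon$. A further $O(1/\varepsilon)$ points hit $P\setminus A$ with probability at least $0.9$, so (i) holds.

Otherwise $|K|\gtrsim\varepsilon$. Take $B=K\cap A$. By (1), we obtain $P\subseteq K$ with $|P|\gtrsim|K|$. Let $o+\mathcal E$ be the John ellipsoid of $P$. For $w\in K$, the hull of $w$ and $o+\mathcal E$ lies in $K$ and has volume $\gtrsim\|w-o\|_{\mathcal E}|\mathcal E|$. Hence $K\subseteq o+C_1(P-o)$ for a constant $C_1\ge1$. It follows that
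$$|\mathrm{conv}(P\cup\{x\})|\ge C_1^{-d}|V_x|\quad\text{for every }x.$$
Put $C_2=2C_1^d$. If $\{x\in A:|V_x|>C_2|K|\}$ has volume at least $\varepsilon/2$, then $O(1/\varepsilon)$ points hit it with probability at least $0.9$. Applying (3) to $\mathrm{conv}(P\cup\{x\})$ gives (i) as before.

We may now assume that $X=\{x\in A\setminus K:|V_x|\le C_2|K|\}$ satisfies
$$|X|+|K\setminus A|\ge\varepsilon/2.\tag{4}$$
We construct one function $g$ for each term of (4).

**Negative points inside the core.** For $z\in\operatorname{int}K\setminus A$ and $x\in z+\frac12E_z$, put $g(x,z)=1/|E_z|$ if the pair is violating. Let $g=0$ elsewhere, and take $p=z$.

By Lemma C.1 and (1), $|(z+E_z)\setminus A|\le\kappa(3d)^d|E_z|$. Draw $x$ uniformly from $z+\frac12E_z$ and $\sigma$ uniformly from $[\frac12,1]$. Both $x$ and $z+\sigma(z-x)$ lie in $z+E_z$ and have density at most $4^d/|E_z|$. Each is therefore negative with probability at most $1/8$. By Markov's inequality, at least half of the points $x$ form a violating pair with $z$. Hence
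$$\iint g\ge2^{-d-1}|K\setminus A|.\tag{5}$$

The density of $z$ is at most $1$. To bound that of $x$, note that convexity gives $E_{(1-s)y+sy'}\supseteq(1-s)E_y$ for $y,y'\in K$ and $s\in[0,1]$. Write $x=z+w/2$ with $w\in E_z$. Then
$$x=\tfrac12z+\tfrac12(z+w),\qquad z=\tfrac23x+\tfrac13(z-w).$$
So $E_x\supseteq\frac12E_z$ and $E_z\supseteq\frac23E_x$. Consequently $z\in x+E_x$ and $g(x,z)\le(3/2)^d/|E_x|$. The density of $x$ is thus at most $(3/2)^d$.

**Positive points outside the core.** Fix $x\in X$ and, for the moment, take it as the origin. For a unit vector $e$ whose ray meets $\operatorname{int}K$, let that ray enter $K$ at $ae$ and leave it at $be$. The other rays that meet $K$ form a null set. In polar coordinates, $|V_x|=\frac1d\int a^d\,de$ and, for $\tau\ge0$,
$$|K\setminus(1+\tau)K|=\frac1d\int\big(\min\{b,(1+\tau)a\}^d-a^d\big)\,de.\tag{6}$$
By dominated convergence, the right derivative of (6) at $\tau=0$ is $d|V_x|$.

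The set $\{(w,\tau):\tau\ge0,\ w\in K\cap(1+\tau)K\}$ is convex. By the Brunn–Minkowski inequality, $|K\cap(1+\tau)K|^{1/d}$ is concave on its support, so it lies below its tangent at $0$. For $\tau\le1/C_2$ this gives
$$|K\cap(1+\tau)K|\le|K|\big(1-\tau|V_x|/|K|\big)^d.$$
Hence (6) is at least $(d\tau-O(\tau^2))|V_x|$.

Call $e$ *long* if $b\ge(1+4\delta)a$, and let $\pi$ be the fraction of $V_x$ lying on rays that are not long. At $\tau=8\delta$, the right side of (6) is at most $(d\tau(1-\pi/2)+O(\tau^2))|V_x|$. Comparing the two bounds gives $\pi=O(\delta)$, with a constant independent of $\delta$. Define
$$Z_x=\{\rho ae:\ e\text{ long},\ \delta\le\rho\le1-\delta\}\setminus A.$$
The restriction on $\rho$ removes another $O(\delta)$ fraction of $V_x$. By (2), we can fix $\delta=\delta(d)$ so small that $|Z_x|\ge\kappa|V_x|/2$ and $(1+2\delta)^d\le3/2$.

For $z=\rho ae\in Z_x$ and $\lambda\in[\delta,2\delta]$, let $p_\lambda=(1+\lambda)ae$, an interior point of $K$. Then
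$$\lambda ae\in E_{p_\lambda},\qquad|E_{p_\lambda}|\le|V_x|.\tag{7}$$
The first claim holds because $e$ is long. For the second, $p_\lambda$ lies on the boundary of $(1+\lambda)K$. A supporting hyperplane there shows that half of $p_\lambda+E_{p_\lambda}$ lies in $K\setminus(1+\lambda)K$. By (6), this set has volume at most $((1+\lambda)^d-1)|V_x|\le|V_x|/2$.

Return to the original coordinates. Put
$$g_0(x,z)=\frac{\mathbf 1\{x\in X,\ z\in Z_x\}}{|V_x|},\qquad p=p_\delta.$$
The mass of $g_0$ is at least $\kappa|X|/2$. By (7), $g_0\le1/|E_p|$ and $x,z\in p+(2/\delta)E_p$. The density of $x$ is at most $1$. We bound the other densities in turn.

*Density of $z$.* Since $(1+\delta)\rho<1$, the point $z+\delta(z-x)$ lies in $V_z$. For fixed $z$, this confines $x$ to a set of volume $\delta^{-d}|V_z|$. Since $V_z\subseteq V_x$, the density of $z$ is at most $\delta^{-d}$.

*Density of $p_\lambda$.* Integrating over $\rho$ bounds the measure by $a^d\,dx\,de/(d|V_x|)$. Fix $e$. On each line parallel to $e$, the point $x$ is at distance $a$ before the entry point into $K$, and $p_\lambda$ is at distance $\lambda a$ after it. So $x\mapsto p_\lambda$ is injective and $dx=\lambda^{-1}dp_\lambda$. Let $\varrho_y$ be the radial function of $E_y$. By (7), the density of $p_\lambda$ at $y$ is at most
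$$\frac1\lambda\int\frac{(\varrho_y(e)/\lambda)^d}{d\,|E_y|}\,de=\lambda^{-d-1}\le\delta^{-d-1}.$$

Obtain $g$ from $g_0$ by discarding the pairs for which $p_\lambda\notin A$ for more than half of the values $\lambda\in[\delta,2\delta]$. By the last bound and Markov's inequality,
$$\iint g\ge\kappa|X|/2-2\delta^{-d-1}|K\setminus A|.\tag{8}$$
The remaining pairs are violating. Indeed, $p_\lambda=z+\sigma(z-x)$ with $\sigma=(1+\lambda)/\rho-1\in\Sigma$, and $d\sigma/d\lambda\ge1$.

By (4), one of the right sides of (5) and (8) is $\Omega(\varepsilon)$. Multiplying the corresponding $g$ by a small constant gives (ii). ∎

### A.3 Proof of Lemma A.2

Rescale so that $\ell=1$. Replace $K$ by its intersection with the cube of side $3$ concentric with $Q$. This does not change $E_p$ for the points $p$ under consideration.

For each such $p$, there are $w\in E_p$ and a coordinate $i$ with $|w_i|>1/2$. Let $E'=E_p\cap\{x_i=0\}$. The double cone over $E'$ with apexes $\pm w$ lies in $E_p$, so $E'$ has $(d-1)$-volume at most $dt$.

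Now $p+E'$ is the Macbeath region of $p$ in the section $K\cap\{x_i=p_i\}$. By Lemma C.1, $p$ lies in a cap of that section of $(d-1)$-volume $O(t)$. By Proposition C.2 in dimension $d-1$, such points fill $(d-1)$-volume $O(t^{2/d})$ in each section. Integrate over $p_i$ and sum over $i$. ∎

### A.4 Proof of Lemma A.3

Draw $(x,z)$ from $g$ and, independently, $\sigma$ uniformly from $\Sigma$. Put $u=\sigma x$ and $v=(1+\sigma)z$. Both have sup-norm less than $1/4$, so $v-u=z+\sigma(z-x)$ does not wrap around. Since the pair is violating,
$$\mathbb P(v-u\in A)\ge\delta^2/4.$$

**Removing concentrated projections.** Let $i,j$ be coprime nonzero integers, and let $h=\max\{|i|,|j|\}$. Define
$$T_\sigma=ju-iv=j\sigma x-i(1+\sigma)z\ \in[-h/2,h/2]^d.$$
Let $B$ be a constant to be chosen. For fixed $\sigma$, let $H_\sigma\subseteq\mathbb T$ be the set where the density of $T_\sigma$ modulo $\mathbb Z^d$ exceeds $Bh^{4d}n$. Its preimage in $[-h/2,h/2]^d$ has volume $h^d|H_\sigma|\le1/(Bh^{3d}n)$.

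For $\sigma\ne\sigma'$, the linear map $(x,z)\mapsto(T_\sigma,T_{\sigma'})$ has Jacobian $|ij(\sigma-\sigma')|^d$. Since $g\lesssim n^2$,
$$\mathbb P_{x,z}(T_\sigma\in H_\sigma,\ T_{\sigma'}\in H_{\sigma'})\lesssim\min\{1,\ B^{-2}h^{-6d}|\sigma-\sigma'|^{-d}\}.$$
As $d\ge2$, the average of the right side over independent $\sigma,\sigma'$ is $O(B^{-2/d}h^{-6})$. The average of the left side is $\mathbb E_{x,z}[\mathbb P_\sigma(T_\sigma\in H_\sigma)^2]$. Jensen's inequality then gives
$$\mathbb P(T_\sigma\in H_\sigma)\lesssim B^{-1/d}h^{-3}.$$
There are $O(h)$ pairs $(i,j)$ for each $h$. We fix $B$ so that these probabilities sum to at most $\delta^2/8$.

For each $\sigma$, restrict $g$ to the pairs for which $v-u\in A$ and none of these events occurs. Let $G_\sigma$ be the resulting sub-probability density of $(u,v)$ on $\mathbb T^2$, defined pointwise by the change of variables. Then:

- $\mathbb E_\sigma\iint G_\sigma\ge\delta^2/8$ and $G_\sigma\lesssim n^2$;
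- for all coprime $i,j$, the density $G^{ij}_\sigma$ of $ju-iv$ under $G_\sigma$ is $O(h^{4d}n)$.

When $ij=0$, the second property is the assumption on the marginals of $g$.

**Second moment.** Let $Y=\sum_{\alpha,\beta}G_\sigma(u_\alpha,v_\beta)$. If $Y>0$, the block contains a negative point between two positive points. Each $(u_\alpha,v_\beta)$ is uniform on $\mathbb T^2$ and independent of $\sigma,w_1,\dots,w_k$. Hence $\mathbb EY\gtrsim n^2$.

Fix $\sigma$ and $(\alpha,\beta)$. We sum $\mathbb E[G_\sigma(u_\alpha,v_\beta)G_\sigma(u_{\alpha'},v_{\beta'})]$ over $(\alpha',\beta')$, according to the rank of the pair of vectors $(\alpha'-\alpha,\beta'-\beta)$.

*Rank zero.* The only term is $\iint G_\sigma^2\lesssim n^2$.

*Rank two.* The map $(w_1,\dots,w_k)\mapsto(u_{\alpha'}-u_\alpha,v_{\beta'}-v_\beta)$ is a surjective homomorphism onto $\mathbb T^2$. The two factors are thus independent, and each of the at most $n^2$ terms is at most $1$.

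*Rank one.* Write the pair as $(i\gamma,j\gamma)$, with $i,j$ coprime and $\gamma\in\mathbb Z^k\setminus\{0\}$. The point $W=\sum_s\gamma_sw_s$ is uniform on $\mathbb T$. By coprimality, $(iW,jW)$ is uniform on the kernel of $(u,v)\mapsto ju-iv$. The term therefore equals $\int(G^{ij}_\sigma)^2\lesssim h^{4d}n$. Since $1\le\|\gamma\|_\infty\le M/h$, there are at most $3^knh^{-k}$ choices of $\gamma$. With $k=4d+3$, these terms total $O(n^2\sum_{i,j}h^{-3})=O(n^2)$.

Summing over $(\alpha,\beta)$ gives $\mathbb EY^2\lesssim n^4$. Therefore $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\gtrsim1$. ∎

## B PROOFS OF SECTION 4.2

We work in the box $[-4,4]^{d-1}\times[-100d,100d]$. It is an affine image of the cube, so this only changes $\varepsilon$ by a constant factor. We may assume that all queries lie in the box.

Write points as $(w,h)$, with $w=(a,b)\in\mathbb R\times\mathbb R^{d-2}$. Let $A_f$ be the part of the box where $h\ge f(w)$. All functions $f$ below satisfy $|f|\le99d$ on the base $[-4,4]^{d-1}$. We construct sets at distance $\Omega(\eta)$ from convexity, and take $\eta$ to be a large constant multiple of $\varepsilon$.

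**Lemma B.1.** *Suppose that $W$ and $W\pm e$ lie in the base, and that $f(w)\ge\frac12(f(w+e)+f(w-e))+\gamma$ on $W$, where $0<\gamma\le1$. Then $|A_f\triangle K|\ge\gamma|W|/3$ for every convex $K$.*

*Proof.* For $w\in W$ and $s\in[0,\gamma)$, the points $(w\pm e,f(w\pm e)+s)$ lie in $A_f$ and their midpoint does not. So $K$ disagrees with $A_f$ on at least one of these three points. Each of them is an injective, volume-preserving function of $(w,s)$. Integrate over $(w,s)$. ∎

### B.1 Proof of Theorem 4.2

A finite labeling without a certificate is consistent with the intersection of the box and some rational polytope, possibly empty. There are countably many such sets, so almost surely over its random choices a one-sided tester accepts them all. It can therefore reject only when it sees a certificate. It suffices to bound the probability of a certificate for a fixed set of $N$ queries and a random far set.

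Draw $\theta\in[0,1]^{d-2}$ and $\mu,\nu\in[0,1]$ uniformly and independently, and let
$$f(a,b)=\|b-a\theta\|^2-\eta a^2+\mu a+\nu.$$
Lemma B.1 with $W=[-1,1]^{d-1}$, $e=(1,\theta)$ and $\gamma=\eta$ shows that $A_f$ is $\Omega(\eta)$-far.

Put $\phi=h-f$. Suppose that $z=\sum_i\lambda_ix_i$ is a convex combination of queries, with $\phi(z)<0\le\phi(x_i)$. Expand the quadratic $\phi$ around $z$ and average with the weights $\lambda_i$. The linear terms cancel, so some $x=x_i$ satisfies
$$\phi(x)-\phi(z)+\|\Delta b-\theta\Delta a\|^2\le\eta(\Delta a)^2,$$
where $(\Delta a,\Delta b,\Delta h)=x-z$. In particular $0<|\Delta a|\le8$. For a fixed ordered pair of queries, this event requires that:

- $\theta$ be within $\sqrt\eta$ of $\Delta b/\Delta a$;
- given $\theta$, $\mu$ lie in an interval of length $8\eta$, because $0<\phi(x)-\phi(z)\le\eta(\Delta a)^2$;
- given $\theta$ and $\mu$, $\nu$ lie in an interval of length $64\eta$, because $-64\eta\le\phi(z)<0$.

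A certificate thus exists with probability $O(N^2\eta^{(d+2)/2})$. Hence $N\gtrsim\eta^{-(d+2)/4}$. ∎

### B.2 Proof of Theorem 4.3

Both parts use the same construction. Let $F$ be a convex function on the base. Let $\Lambda_i,t_i$ be finitely many affine functions such that the regions $R_i=\{\Lambda_i+|t_i|>F\}$ are disjoint. With independent uniform signs $\xi_i$, put
$$f^{\rm yes}=\max\{F,\ \max_i(\Lambda_i+\xi_it_i)\},\qquad f^{\rm no}=\max\{F,\ \max_i(\Lambda_i+\xi_i|t_i|)\}.$$
The function $f^{\rm yes}$ is always convex. Define the *bow tie*
$$B_i=\{(w,h):\ w\in R_i,\ |h-\Lambda_i(w)|\le|t_i(w)|\}.$$
Call two queries a *critical pair* if they lie in the same $B_i$ and $t_i$ takes strictly opposite signs at them.

Without a critical pair, the labels have the same law under $f^{\rm yes}$ and $f^{\rm no}$. Indeed, labels outside the bow ties agree under both functions, whatever the signs. Labels in $B_i$ depend only on $\xi_i$. On the queries in $B_i$, either $|t_i|=t_i$ throughout or $|t_i|=-t_i$ throughout, and in the second case we flip $\xi_i$.

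Below, $F$, $\Lambda_i$ and $t_i$ are random, and $A_{f^{\rm no}}$ is $\Omega(\eta)$-far with probability at least $0.99$. By averaging over the tester's random choices, a tester with $N$ queries yields a fixed set $S$ of at most $N$ points that contains a critical pair with probability at least $0.3$.

**(a) Case $d\ge3$.** Draw $\theta,\mu,\nu$ as before, and draw $a_0$ uniformly from $[0,1]$, independently. For $i\in(4\mathbb Z)^{d-2}$ with $\|i\|_\infty\le\eta^{-1/2}$, let
$$F=\|b-a\theta\|^2+\mu a+\nu,\qquad\Lambda_i=F+2\eta-\|b-a\theta-\sqrt\eta\,i\|^2,\qquad t_i=\frac{\eta(a-a_0)}5.$$
Each $\Lambda_i$ is affine. Since $|t_i|\le\eta$, the regions $R_i$ lie in the disjoint tubes $\|b-a\theta-\sqrt\eta\,i\|<2\sqrt\eta$.

If $\xi_i=-1$, then $f^{\rm no}=\Lambda_i-|t_i|$ on the concentric tube of radius $\sqrt\eta$. Let $W$ be the part of these smaller tubes where $|a-a_0|\le1/2$. With probability at least $0.99$, a quarter of the signs are negative, and then $|W|\gtrsim1$. Lemma B.1 applies with $e=(1,\theta)$ and $\gamma=\eta/10$.

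Fix two queries with $s=|\Delta a|\in(0,8]$. For them to be critical:

- $a_0$ must lie between their first coordinates, which has probability at most $s$;
- $\theta$ must be within $4\sqrt\eta/s$ of $\Delta b/\Delta a$, and then $\theta$ determines the tube $i$;
- $\mu$ must lie in an interval of length $2\eta$, since their values of $h-\Lambda_i$ differ by at most $\eta s$;
- $\nu$ must lie in an interval of length $2\eta s$, since $|h-\Lambda_i|\le\eta s$ at both.

The probability is therefore
$$\lesssim\eta^2s^2\min\{1,\sqrt\eta/s\}^{d-2}\lesssim\eta^{\min\{d+2,\,6\}/2}.$$
A union bound over at most $N^2$ pairs proves (a).

**(b) Case $d=2$.** Let $J=\log(1/\eta)$. Draw powers of two $\ell\in[\eta^{3/8},\eta^{1/4}]$ and $L\in[\eta^{1/8},1]$ uniformly and independently. Each takes $\Theta(J)$ values. Put $\zeta=\eta/L$, so that $\zeta/\ell^2\le\eta^{1/8}$. Draw $\mu,\nu,a_0$ uniformly and independently from $[0,1]$. For $i\in4\mathbb Z$ with $0\le i\ell\le2$, let
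$$F=\zeta(a/\ell)^2+\mu a+\nu,\qquad\Lambda_i=F+\zeta\big(2-(a/\ell-i)^2\big),\qquad t_i=\frac{\zeta(a/\ell-i)}2.$$
We use only the *active* indices, those with $i\ell\in[a_0,a_0+L]$. An index is active with probability at most $L$, independently of $(\mu,\nu)$. The regions $R_i$ lie in the disjoint intervals $|a-i\ell|<2\ell$, and each line $\Lambda_i$ has slope in $[0,2]$.

If $i$ is active and $\xi_i=-1$, then $f^{\rm no}=\Lambda_i-|t_i|$ for $|a-i\ell|\le\ell$. Let $W$ be the union of the intervals $|a-i\ell|\le\ell/4$ over these $i$. With probability at least $0.99$, $|W|\gtrsim L$. Lemma B.1 with $e=\ell/2$ and $\gamma=\zeta/8$ then gives distance $\Omega(\eta)$.

Let $P(\ell,L)$ be the probability of a critical pair given $\ell$ and $L$. We show that
$$\sum_{\ell,L}P(\ell,L)\lesssim N\eta\log J.\tag{9}$$
The left side must be $\Omega(J^2)$, so (9) proves (b).

Partition $S$ greedily. Among the dyadic squares whose side is a possible value of $\ell$, choose one that maximizes the number of remaining queries in it divided by its side. Remove these queries as one *cluster*, assign each of them that ratio as its value $\varphi$, and repeat. The ratios never increase. Thus, for every $t$,
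$$\text{a dyadic square of side }\ell\text{ contains at most }t\ell\text{ queries with }\varphi\le t.\tag{10}$$

Given $L$, call a query *light* if $\zeta\varphi<1/J$, *heavy* if $\zeta\varphi>J$, and *medium* otherwise. A critical pair $\{z,x\}$ with $\varphi(z)\ge\varphi(x)$ is of one of three types.

*Type 1: $z$ is heavy.* Consider a cluster whose square has side $s$. The active bow ties lie over an interval of length $O(L)$ around $a_0$. They are within vertical distance $O(\zeta)$ of the graph of $F$, which has bounded slope. Since $\zeta\le s\le L$, the square meets one of them with probability $O(Ls)$ over $a_0$ and $\nu$.

Now $s$ is the sum of $1/\varphi$ over the cluster. So this type has probability at most a constant times $\eta\sum_{z\text{ heavy}}1/(\zeta\varphi(z))$. For each $z$, the sum over $L$ is a geometric series with terms below $1/J$. Summing also over $\ell$ gives a contribution of $O(N\eta)$.

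*Type 2: $z$ is not heavy and $x$ is light.* A critical pair is within sup-distance $12\ell$, and its position determines $i$. The index must be active, $\mu$ must lie in an interval of length $2\zeta/\ell$, and then $\nu$ in one of length $4\zeta$. A given pair is thus critical with probability at most $8\eta\zeta/\ell$.

By (10), there are $O(\ell\min\{\varphi(z),1/(J\zeta)\})$ candidates $x$ for each $z$. Summing over $x$ and $\ell$ gives $O(\eta\min\{J\zeta\varphi(z),1\})$. Summing over the $L$ with $\zeta\varphi(z)\le J$, and then over $z$, gives $O(N\eta\log J)$.

*Type 3: both are medium.* Fix $L$, and let $N_L$ be the number of medium queries. A critical pair in $B_i$ has horizontal distance in $(s/2,s]$, where $s=2^{2-j}\ell$ for some integer $j\ge0$. Both points are within vertical distance $2^{2-j}\zeta$ of $\Lambda_i$. Their abscissas are within $s$ of $i\ell$, which is a multiple of $s$.

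For a line $\Lambda$, let $T_j(\Lambda)$ be the set of abscissas of the medium queries within vertical distance $2^{2-j}\zeta$ of $\Lambda$. For fixed $j$ and $\Lambda$, Lemma C.3 shows that at most $20\,\#T_j(\Lambda)$ choices of $(\ell,i)$ admit two such abscissas.

For each $(\ell,i)$, the slope and intercept of $\Lambda_i$ have joint density at most $1$ on $[0,2]\times\mathbb R$. The contribution of this type, summed over $\ell$, is therefore at most
$$L\sum_{j\ge0}\int_{[0,2]\times\mathbb R}20\,\#T_j(\Lambda)\,d\Lambda\lesssim L\sum_{j\ge0}2^{-j}\zeta N_L\lesssim\eta N_L.$$
Each query is medium for $O(\log J)$ values of $L$, so the total is $O(N\eta\log J)$. This proves (9). ∎

## C GEOMETRIC TOOLS

The first lemma is a form of the classical comparison between caps and Macbeath regions. We include a proof that covers all interior points.

**Lemma C.1.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge1$, and let $p\in\operatorname{int}K$. Some cap $D$ of $K$ satisfies $p+E_p\subseteq D\subseteq p+3dE_p$.*

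*Proof.* Take $p=0$, and choose coordinates in which the John ellipsoid of $E_p$ is the unit ball. John's theorem gives unit vectors $u_i\in\partial E_p$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^\top=I$ and $\sum_ic_i=d$. After changing signs we may assume $u_i\in\partial K$. Then $\langle u_i,w\rangle\le1$ on $K$. Let
$$D=\Big\{w\in K:\ \sum_ic_i(1-\langle u_i,w\rangle)\le2d\Big\}.$$
This cap contains $E_p$, on which $|\langle u_i,w\rangle|\le1$. For $w\in D$, the bound $|\langle u_i,w\rangle|\le1+(1-\langle u_i,w\rangle)$ gives $\sum_ic_i|\langle u_i,w\rangle|\le3d$. Hence $\|w\|^2=\sum_ic_i\langle u_i,w\rangle^2\le3d\|w\|$, and $w\in3dE_p$. ∎

**Proposition C.2 (Volume of the wet part; Bárány and Larman, 1988).** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge1$, and let $t>0$. The union of the caps of $K$ of volume at most $t$ has volume $O(|K|^{(d-1)/(d+1)}t^{2/(d+1)})$.*

This is usually stated for $|K|=1$ and small $t$. The form above follows by scaling, and is immediate when $d=1$ or $t\gtrsim|K|$.

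**Lemma C.3.** *Let $T\subset\mathbb R$ be finite. There are at most $20\,\#T$ pairs $(s,c)$, with $s\le1$ a power of two and $c\in s\mathbb Z$, such that $T\cap[c-s,c+s]$ contains two points at a distance in $(s/2,s]$.*

*Proof.* Choose nested sets $U_2\subseteq U_1\subseteq U_{1/2}\subseteq\cdots$, where $U_s$ is a maximal subset of $T$ with mutual distances at least $s$. Given $(s,c)$ as in the statement, each of the two points is within $s/8$ of a point of $U_{s/8}$. These two points of $U_{s/8}$ are distinct and less than $2s$ apart, so one of them is not in $U_{2s}$. Charge $(s,c)$ to it.

A point lies in $U_{s/8}\setminus U_{2s}$ for at most four values of $s$. For each of them, it is within $2s$ of at most five multiples of $s$. So each point is charged at most $20$ times. ∎
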